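\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\def\reals{{\mathbb R}}
\def\balpha{\bm{\alpha}}
\def\bbeta{\bm{\beta}}
\def\bu{\bm{u}}

\title{$k^*$-Nearest Neighbors: From Multipliers to Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k^*$-nearest neighbors rule of Anava and Levy weights the labels so as to minimize a bias-variance bound at the query point. Their main theorem says that the optimal weights decrease linearly with distance up to a cutoff, and that this cutoff, suitably scaled, is also the optimal value of the bound. We prove the theorem in a few lines from the intermediate value theorem and the Cauchy--Schwarz inequality. One chain of inequalities gives the existence, uniqueness, form and value of the optimum together, without derivatives or optimality conditions. The same viewpoint gives a short correctness proof for their greedy algorithm.
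\end{abstract}

\section{Introduction}
A nearest neighbors estimator has to decide how many neighbors to consult and how much to trust each of them. Averaging over more neighbors reduces the noise, while reaching farther from the query increases the bias. \citet{AL} make both decisions, separately for every query, by minimizing the sum of a Euclidean norm and a linear function over the simplex. Their main theorem describes the minimizer and the minimum in terms of a single threshold $\lambda$.

The original proof starts from a minimizer and invokes the Karush--Kuhn--Tucker (KKT) conditions, with $n+1$ multipliers for $n$ data points. It differentiates the Lagrangian, separates the zero weights from the positive ones by complementary slackness, and derives an equation for $\lambda$. A further computation then evaluates the objective. That a minimizer exists and is unique is left implicit.

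Here we take the equation for $\lambda$ as its \emph{definition}. The equation says that a certain vector has unit length, and Cauchy--Schwarz against this vector proves the whole theorem. All of the steps listed above drop out, and neither compactness of the simplex nor strict convexity is needed. The argument also shows why the threshold equals the optimal value: adding the unit vector to the linear costs lifts every cost below $\lambda$ to exactly $\lambda$.

Section~\ref{sec:def} recalls the optimization problem. Section~\ref{sec:alg} proves the main theorem and then treats the greedy algorithm, and Section~\ref{sec:conc} closes with an extension to other norms.

\subsection{Related Work}
The closest work is that of \citet{AL}. Both theorems below, the algorithm and the threshold equation~\eqref{eq:threshold} are theirs, and our contribution lies in the proofs alone. The monograph of \citet{CS} describes the method and refers to the original Lagrangian analysis.

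The same optimization problem, with a general $\ell_p$ norm, has since appeared in two other areas. In the study of sparse probability maps it comes from the norm entropies of \citet{BMN}, and its solution is called \emph{normmax}. \citet[Appendix~B]{SNMM} derive this solution by differentiating a Lagrangian, and the recent treatment of \citet[Appendix~B.1]{BTC} also starts from optimality conditions. In robust Markov decision processes, \citet[Theorems~3 and~4]{KLWM} obtain the threshold equation and the weights from a ``water pouring lemma'', citing Anava and Levy for the Euclidean case.

Truncated linear weights are older still. They also minimize a related bound on the mean \emph{squared} error, as shown by \citet[Theorem~1]{JGL} following \citet{SY}. There too the bandwidth solves a monotone scalar equation, though a different one, and is found by scanning a sorted list. A similar scan computes the Euclidean projection onto the simplex; see \citet{WC}.

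Finally, certifying a candidate optimum by a matching linear lower bound is the standard idea of weak duality, and raising the lowest coordinates to a common level is classical water-filling \citep[Chapter~5]{BV}. Our proof combines these two ideas. We are not aware of an earlier proof of the theorem in this form.

\section{Problem Definition}\label{sec:def}
We keep the setting and notation of \citet{AL}. Fix data points $x_1,\ldots,x_n$, a query $x_0$ and a distance $d(\cdot,\cdot)$. The observed labels are $y_i=f(x_i)+\epsilon_i$, under two assumptions:
\begin{enumerate}
\item[(1)] \textbf{Smoothness:} $|f(x)-f(x')|\le L\,d(x,x')$ for all $x,x'$, where $L\ge0$.
\item[(2)] \textbf{Noise:} given the points, the $\epsilon_i$ are independent, have mean zero, and satisfy $|\epsilon_i|\le b$, where $b>0$.
\end{enumerate}
The value $f(x_0)$ is estimated by $\sum_i\alpha_iy_i$, with weights in the simplex
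$\Delta_n=\{\balpha\in\reals^n:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$ that do not depend on the labels. The error is at most
$|\sum_i\alpha_i\epsilon_i|+L\sum_i\alpha_i d(x_i,x_0)$.
For $\delta\in(0,1)$ put $C=b\sqrt{2\log(2/\delta)}$. With probability at least $1-\delta$, the first of these two terms is at most $C\|\balpha\|_2$ (see Appendix~\ref{app:hoeffding}). Writing $\beta_i=L\,d(x_i,x_0)/C$, the best guarantee of this kind is
\[
\min_{\balpha\in\Delta_n}\ C\left(\|\balpha\|_2+\balpha^\top\bbeta\right)\qquad\mathbf{(P2)},
\]
where the name of the problem is taken from the original paper. The statistical model plays no further role. We use only that $C>0$ and that, after relabeling, $0\le\beta_1\le\cdots\le\beta_n$.

\section{Algorithm and Analysis}\label{sec:alg}
Write $z_+=\max\{z,0\}$. The following statements are Theorem~3.1 and Corollary~3.2 of \citet{AL}, with uniqueness made explicit.

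\begin{theorem}\label{thm:main}
For some $\lambda>0$, problem $\mathbf{(P2)}$ has optimal value $C\lambda$, and its unique minimizer is given by
\begin{equation}\label{eq:weights}
\alpha_i^*=\frac{(\lambda-\beta_i)_+}{\sum_{j=1}^n(\lambda-\beta_j)_+}\,,\qquad i=1,\ldots,n.
\end{equation}
\end{theorem}

Since $\bbeta$ is sorted, counting the indices with $\beta_i<\lambda$ gives the number of neighbors in use.

\begin{corollary}\label{cor:main}
The positive entries of $\balpha^*$ are exactly its first $k^*$ entries, where $k^*=|\{i:\beta_i<\lambda\}|\ge1$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $g(t)=\sum_i(t-\beta_i)_+^2$ is continuous, vanishes at $0$, and tends to infinity as $t\to\infty$. Hence we may choose $\lambda>0$ with
\begin{equation}\label{eq:threshold}
g(\lambda)=1 .
\end{equation}
Then $u_i=(\lambda-\beta_i)_+$ defines a unit vector $\bu$, so by Cauchy--Schwarz every $\balpha\in\Delta_n$ satisfies
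\begin{equation}\label{eq:chain}
\|\balpha\|_2+\balpha^\top\bbeta
\;\ge\;\balpha^\top(\bu+\bbeta)
\;=\;\sum_{i=1}^n\alpha_i\max\{\lambda,\beta_i\}
\;\ge\;\lambda .
\end{equation}
The first inequality is tight exactly when $\balpha$ is a positive multiple of $\bu$, which on the simplex means $\balpha=\balpha^*$. The second is also tight at $\balpha^*$, because $\alpha_i^*=0$ whenever $\beta_i>\lambda$. Thus the objective of $\mathbf{(P2)}$ equals $C\lambda$ at $\balpha^*$ and is strictly larger at every other point of $\Delta_n$.
\end{proof}

\subsection{Solving $\mathbf{(P2)}$ Greedily}
Algorithm~\ref{alg:kstar} is the procedure of Anava and Levy for finding $\lambda$. Their analysis relies on a lemma which identifies each iterate $\lambda_k$ with the optimum of a restricted problem, and which is proved by a second KKT argument. We can do without it, since $g$ is piecewise quadratic and the algorithm merely tries its pieces in order. The next statement is their Theorem~3.3. In it, $\mathcal{C}_{\mathrm{sortNN}}$ is the cost of producing the sorted vector $\bbeta$, and arithmetic operations and square roots have unit cost.

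\begin{algorithm}[t]
\caption{$k^*$-NN \citep{AL}}
\label{alg:kstar}
\begin{algorithmic}
\STATE \textbf{Input:} $\beta_1\le\cdots\le\beta_n$ and the corresponding labels $y_1,\ldots,y_n$
\STATE $k\gets0$,\quad $\lambda_0\gets\beta_1+1$,\quad $S\gets0$,\quad $Q\gets0$
\WHILE{$k<n$ and $\lambda_k>\beta_{k+1}$}
\STATE $k\gets k+1$,\quad $S\gets S+\beta_k$,\quad $Q\gets Q+\beta_k^2$
\STATE $\lambda_k\gets\frac1k\left(S+\sqrt{k+S^2-kQ}\right)$
\ENDWHILE
\STATE \textbf{Return:} $\sum_i\alpha_iy_i$, where $\alpha_i=(\lambda_k-\beta_i)_+\big/\sum_j(\lambda_k-\beta_j)_+$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:kstar} stops after exactly $k^*$ iterations with the weights $\balpha^*$. Its total running time is $O(k^*+\mathcal{C}_{\mathrm{sortNN}})$.
\end{theorem}

\begin{proof}
The function $g$ vanishes up to $\beta_1$ and is strictly increasing from there on, so $g(t)<1$ for all $t<\lambda$. For $\beta_k\le t\le\beta_{k+1}$ it agrees with the quadratic $g_k(t)=\sum_{i\le k}(t-\beta_i)^2$, where we put $\beta_{n+1}=\infty$.

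The loop is entered because $\lambda_0>\beta_1$. Consider an iteration $k\le k^*$. Since $\beta_k<\lambda$, we have $g_k(\beta_k)=g(\beta_k)<1$. The equation $g_k(t)=1$, that is $kt^2-2St+Q-1=0$, therefore has one real root on each side of $\beta_k$, and the larger root is $\lambda_k$.
\begin{itemize}
\item If $k<k^*$, then also $g_k(\beta_{k+1})=g(\beta_{k+1})<1$. So $\beta_{k+1}$ lies strictly between the roots, and the loop continues.
\item If $k=k^*$, then $\beta_k<\lambda\le\beta_{k+1}$, whence $g_k(\lambda)=g(\lambda)=1$. So $\lambda_k=\lambda$, the loop stops, and the weights are those of Equation~\eqref{eq:weights}.
\end{itemize}
Each iteration takes constant time, and only the first $k^*$ terms of the returned sums are nonzero.
\end{proof}

\subsection{Special Cases}
Both extremes of the rule can be read off Equation~\eqref{eq:threshold}. If all data points are at the same distance $r$ from the query, then $n(\lambda-\beta_1)^2=1$. The weights are uniform, and the optimal value is $Lr+b\sqrt{(2/n)\log(2/\delta)}$, the bias plus the usual Hoeffding term. This case is discussed by \citet{AL}. At the other extreme, for $n\ge2$ a single neighbor is used exactly when $g(\beta_2)\ge1$, that is, when $\beta_2-\beta_1\ge1$. This is the Euclidean case of the unit margin property of norm entropies \citep{BMN}.

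\section{Conclusions and Future Directions}\label{sec:conc}
Once the threshold is chosen so that $\bu$ has unit length, the $k^*$-NN theorem amounts to the equality case of Cauchy--Schwarz. The proof carries over when $\|\balpha\|_2$ is replaced by $\|\balpha\|_p$ with $1<p<\infty$. Let $q=p/(p-1)$ and choose $\lambda$ so that $\|\bu\|_q=1$. Then \eqref{eq:chain} holds by H\"older's inequality, with equality throughout exactly when $\alpha_i$ is proportional to $u_i^{q-1}$. This recovers, for these $p$, the formulas of \citet{KLWM} and \citet{SNMM}.

Anava and Levy also suggest allowing for correlations. With correlated noise, the natural variance term is $\sqrt{\balpha^\top\Sigma\balpha}$ for a non-diagonal matrix $\Sigma$, and our coordinatewise choice of $\bu$ need no longer make both inequalities tight. It would be interesting to identify correlation structures that admit an equally explicit choice.

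\appendix
\section{Hoeffding's Inequality}\label{app:hoeffding}
This result serves only to motivate $\mathbf{(P2)}$. The proofs in Section~\ref{sec:alg} do not use it.

\begin{theorem*}[\citealp{H}]
If $Z_1,\ldots,Z_n$ are independent with mean zero and $|Z_i|\le c_i$, where the $c_i$ are not all zero, then for every $t>0$,
\[
\mathbb{P}\left(\Big|\sum_{i=1}^n Z_i\Big|\ge t\right)\le2\exp\left(-\frac{t^2}{2\sum_{i=1}^n c_i^2}\right).
\]
\end{theorem*}

With $Z_i=\alpha_i\epsilon_i$, $c_i=\alpha_ib$ and $t=C\|\balpha\|_2$, the right-hand side equals $\delta$.

\end{document}
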